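\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\Proof}{\noindent{\bf Proof.}\ }
\newcommand{\qed}{~~\rule{1mm}{2mm}\par\medskip}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KK}{\mathcal K}
\title{Extinction without control in a rod with thermal memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Halanay and Pandolfi proved that the Coleman--Gurtin heat equation is not null controllable at a time $T$ at which the resolvent of the memory kernel is nonzero. We show that without this assumption the opposite extreme occurs. In one space dimension there are $C^\infty$ kernels for which \emph{every} solution vanishes at time $T$, with no control at all. For large $T$ the kernel can be positive, decreasing and convex.

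We then consider a finite union $Z$ of nondegenerate compact time intervals. Some kernel makes all the uncontrolled solutions of a rod vanish on $Z$ if and only if $Z$ avoids the multiples of some $h\in(0,\min Z)$. Otherwise, in every dimension and for every $C^1$ kernel, only finitely many modes vanish on $Z$. If the interior of $Z$ contains a multiple of every $h\in(0,\min Z]$, the number of these modes has a bound which depends only on $Z$.
\end{abstract}

\section{Introduction}

Let $\Omega\subset\mathbb R^d$ be a bounded region with smooth boundary, and let $M\in C^1([0,+\infty))$ be real. We consider the Coleman--Gurtin equation with boundary control $f$:
\begin{equation}\label{eq:CG}
w_t=\Delta w+\int_0^tM(t-s)\Delta w(s)\dd s,\qquad w|_{\partial\Omega}=f,\qquad w(0)=\xi\in L^2(\Omega).
\end{equation}
We write $\star$ for convolution on $[0,+\infty)$. The resolvent kernel $R$ is defined by $R=M-M\star R$.

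Halanay and Pandolfi \cite{HP14,HP15} proved that if $R(T)\neq0$, then some initial condition cannot be steered to zero at time $T$. We ask how badly this conclusion can fail when $R(T)=0$. The extreme failure is that the single control $f=0$ steers every $\xi$ to zero. We shall see that this happens, and we shall determine on which sets of times.

The solutions with $f=0$ are called \emph{free}, and we write them as $w(t)=S(t)\xi$. Let $\Sigma$ be the set of the \emph{distinct} Dirichlet eigenvalues of $-\Delta$. On the eigenspace of $\lambda\in\Sigma$, the operator $S(t)$ is multiplication by the solution of
\begin{equation}\label{eq:mode}
z_\lambda'=-\lambda\,(z_\lambda+M\star z_\lambda),\qquad z_\lambda(0)=1.
\end{equation}
We call $z_\lambda$ a \emph{mode}; modes are counted without multiplicity. The \emph{rod} is the case $\Omega=(0,\pi)$, in which $\Sigma=\{n^2:n\geq1\}$.

The first result concerns a single time.

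\begin{Theorem}\label{thm:time}
Let $\emptyset\neq\Lambda\subseteq\Sigma$ and $T>0$.
\begin{enumerate}
\item[(a)] If $z_\lambda(T)=0$ for every $\lambda\in\Lambda$, then
\begin{equation}\label{eq:muntz}
\sum_{\lambda\in\Lambda}1/\lambda<+\infty.
\end{equation}
\item[(b)] Let \eqref{eq:muntz} hold, let $M_0\in C^\infty([0,+\infty))$ and let $0<\eta<T/2$. There is a $C^\infty$ kernel $M$, equal to $M_0$ outside $(T-\eta,T+\eta)$, such that $z_\lambda(T)=0$ for every $\lambda\in\Lambda$.
\item[(c)] In (b), let $\eta=1$ and $M_0(t)=\kappa e^{-\beta t}$, where $\kappa,\beta>0$ and $\kappa+\beta<\min\Lambda$. For every $k\geq0$ and every sufficiently large $T$ (depending on $k,\kappa,\beta,\Lambda$), we can require in addition that $(-1)^jM^{(j)}>0$ on $[0,+\infty)$ for $0\leq j\leq k$.
\end{enumerate}
\end{Theorem}

For the rod we can take $\Lambda=\Sigma$, and we get $S(T)=0$. So the assumption $R(T)\neq0$ cannot be removed, even for positive, decreasing, convex kernels with exponential decay. When $d\geq2$ and the multiplicities of the eigenvalues are bounded, (a) and Weyl's law exclude $S(T)=0$.

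Next we replace $T$ by a set $Z\subset(0,+\infty)$. Throughout the paper, \emph{$Z$ is a nonempty finite union of disjoint compact intervals of positive length}. The relevant condition is arithmetic:
\begin{equation}\label{eq:AP}
\text{there is $h\in(0,\min Z)$ such that $kh\notin Z$ for $k=1,2,\dots$}
\end{equation}

\begin{Theorem}\label{thm:sets}
\begin{enumerate}
\item[(a)] Let \eqref{eq:AP} hold. For the rod, there is $M\in C_c^\infty(0,+\infty)$ such that $S(t)=0$ for every $t\in Z$. For any region, there is $M\in C_c^\infty(0,+\infty)$ such that infinitely many modes vanish on $Z$.
\item[(b)] If \eqref{eq:AP} fails, then for every region and every $C^1$ kernel only finitely many modes vanish on $Z$.
\end{enumerate}
\end{Theorem}

Except in a borderline case, the finite number in (b) cannot be made large by the choice of the kernel or of the region.

\begin{Theorem}\label{thm:bound}
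\begin{enumerate}
\item[(a)] For every $C^1$ kernel and every $T>0$, at most one mode vanishes on $[T,2T]$.
\item[(b)] Suppose that every $h\in(0,\min Z]$ has an integer multiple in the interior of $Z$. There is a number $N(Z)$ such that, for every region and every $C^1$ kernel, at most $N(Z)$ modes vanish on $Z$.
\end{enumerate}
\end{Theorem}

For example, (b) applies to $Z=[1,1.01]\cup[100,102]$.

\begin{Corollary}
Consider the rod, and let $0<T_1<T_2$. A $C^\infty$ kernel with $S(t)=0$ on $[T_1,T_2]$ exists if and only if $T_2<2T_1$. Moreover, for all $T,\eps>0$ there is a $C^\infty$ kernel such that $S(t)=0$ on $[0,T]$ outside a set of measure less than $\eps$.
\end{Corollary}

For the first statement, take $h\in(T_2/2,T_1)$ in \eqref{eq:AP}, and use Theorem~\ref{thm:bound}(a) for the converse. For the second, take $h$ small and remove from $[h,T]$ small neighborhoods of the multiples of $h$.

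\subsection{Comments and references}

Lack of null controllability was found for particular kernels in \cite{GI,HP12}, and then under the condition $R(T)\neq0$ in \cite{HP14,HP15}. Lack of controllability to rest is the subject of \cite{IP}. For memory in the zero order term, Souza and Vanlaere \cite{SV} give a hierarchy of conditions at the final time which exclude null controllability, also for kernels depending on $x$. They also review the positive results known for kernels $K(t,s,x)$ which decay rapidly as $t\to T$. Those results use a control, whereas our theorems concern free solutions of an equation of convolution type.

The closest work on free solutions also has the memory in the zero order term. The expansion of Wang, Zhang and Zuazua \cite[Theorem~1.1]{WZZ} implies that, for an analytic kernel, only finitely many modes vanish at a given time. Ma, Wang and Zhang \cite{MWZ} describe backward uniqueness through the zeros of the individual modes, note that it can fail, and propose its study for general kernels. We know of no earlier example, for either equation, in which infinitely many modes vanish together.

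There are related phenomena for delay equations. All the solutions of a time-invariant system can lie in a hyperplane at a given time \cite{Popov}. Delay terms with time-dependent coefficients can cause extinction \cite{WY,CDV}.

The representation \eqref{eq:X} below comes from \cite{HP14}. Our starting point is that it can be inverted, so that the kernel becomes the unknown of the moment problem which is usually solved for the control. Lemmas~\ref{lem:psi} and~\ref{lem:moment} follow classical constructions, namely the products in \cite{FR,LK} and Leont'ev's interpolation formula. Moment problems with double exponents, like \eqref{eq:double}, are used in \cite{FGT}. The use of Hankel determinants is modelled on the rationality criteria of Kronecker, Borel and P\'olya.

\section{Preliminaries}

The Laplace transform is $\hat u(s)=\int_0^\infty e^{-st}u(t)\dd t$. Convolution with $L^{\star0}$ is the identity.

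We use the Titchmarsh theorem \cite[Theorem~4.3.3]{Hor} in the following form. For nonzero distributions supported in $[0,+\infty)$, the number $\inf\supp$ is additive under convolution. If the supports are compact, so is $\sup\supp$.

\subsection{A representation of the modes}

As in \cite{HP14}, let $a=R(0)$ and $L=R'$. Put
\[
X_\lambda=-z_\lambda'/\lambda=z_\lambda+M\star z_\lambda .
\]
Then $z_\lambda=X_\lambda-R\star X_\lambda$, and differentiation gives
\begin{equation}\label{eq:Xode}
X_\lambda'=-(\lambda-a)X_\lambda+L\star X_\lambda,\qquad X_\lambda(0)=1.
\end{equation}
By iteration, $X_\lambda=\sum_{k\geq0}L^{\star k}\star(t^ke^{-(\lambda-a)t}/k!)$, that is,
\begin{equation}\label{eq:X}
X_\lambda(t)=e^{-(\lambda-a)t}+\int_0^tK(t-\tau,\tau)e^{-(\lambda-a)\tau}\dd\tau,\qquad
K(t,\tau)=\sum_{k\geq1}\frac{\tau^k}{k!}L^{\star k}(t).
\end{equation}
On bounded sets, $|L^{\star k}|\leq C^k/(k-1)!$ and $|K(t,\tau)|\leq C\tau$. If $M$ is $C^\infty$, so is $K$, because convolution is a bounded bilinear map on each $C^m([0,T])$. Integrating \eqref{eq:X}, we get
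\begin{equation}\label{eq:V}
z_\lambda(T)=1-\lambda\int_0^Te^{-\lambda\tau}V(\tau)\dd\tau,\qquad
V(\tau)=e^{a\tau}\Big(1+\int_0^{T-\tau}K(t,\tau)\dd t\Big).
\end{equation}
The function $V$ does not depend on $\lambda$, and $V(0)=1$.

\subsection{A moment problem}

Let $\Lambda$ satisfy \eqref{eq:muntz}. The entire function $\Pi(\zeta)=\prod_{\lambda\in\Lambda}(1-\zeta/\lambda)$ has exponential type zero. Fix $\gamma\in(0,\min\Lambda)$, and let $\mathcal C$ be the positively oriented boundary of the sector $|\arg(\zeta-\gamma)|<\pi/4$.

\begin{Lemma}\label{lem:psi}
For every $\eps>0$ there are a real $\psi\in C^\infty(\mathbb R)$, supported in $[0,\eps]$, and an entire function $Q$ such that $\hat\psi=\Pi Q$ and, for some $c>0$,
\[
|Q(\zeta)|\geq e^{-\eps|\zeta|}\quad(|\arg\zeta|\leq\pi/4),\qquad
|\hat\psi(\zeta)|\geq ce^{-2\eps|\zeta|}\quad(\zeta\in\mathcal C).
\]
\end{Lemma}
\Proof Let $E(\zeta)=(1-e^{-\zeta})/\zeta$. For real $y$ we have $|E(iy)|\leq(1+y^2/16)^{-1/2}$. In the sector $|\arg\zeta|\leq\pi/4$, the function $E$ has no zeros, $E(0)=1$, and $E\sim1/\zeta$ at infinity. So $|E(\zeta)|\geq e^{-C_0|\zeta|}$ there, for some $C_0\geq1$.

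Choose positive numbers $\eps_\lambda$ ($\lambda\in\Lambda$) and $\eps_j'$ ($j\geq1$), with total sum at most $\eps/C_0$, such that $\eps_\lambda=4/\lambda$ for all but finitely many $\lambda$. Put
\[
Q(\zeta)=\prod_\lambda E(\eps_\lambda\zeta)\prod_jE(\eps_j'\zeta).
\]
This is the transform of a probability measure on $[0,\eps]$, and it has the required lower bound. Since $|1-iy/\lambda|\,|E(4iy/\lambda)|\leq1$, the function $\Pi Q$ decays faster than any power on the imaginary axis. Moreover $e^{\eps\zeta/2}\Pi Q$ has exponential type at most $\eps/2$. The Paley--Wiener theorem gives $\psi$.

Each factor of $\Pi$ is bounded away from zero on $\mathcal C$. For $\lambda\geq2\gamma$ and $\zeta\in\mathcal C$ we also have
\[
|1-\zeta/\lambda|\geq\max\{1/3,\,1-|\zeta|/\lambda\}\geq e^{-3|\zeta|/\lambda}.
\]
Using this for a tail of the product, we get $|\Pi(\zeta)|\geq ce^{-\eps|\zeta|}$ on $\mathcal C$.\qed

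For $\operatorname{Re}\zeta\geq0$ and $\tau\geq0$, let
\[
\psi_\zeta(\tau)=\int_0^\infty e^{-\zeta\sigma}\psi(\tau+\sigma)\dd\sigma.
\]
This function vanishes for $\tau\geq\eps$, and each of its derivatives is bounded uniformly in $\zeta$. From $\psi_\zeta'=\zeta\psi_\zeta-\psi$ we get
\begin{equation}\label{eq:psiz}
\psi_\zeta^{(j)}(0)=\zeta^j\hat\psi(\zeta),\qquad
\widehat{\psi_\zeta}(s)=\frac{\hat\psi(\zeta)-\hat\psi(s)}{s-\zeta}.
\end{equation}

\begin{Lemma}\label{lem:moment}
Let $\delta>0$. Let $G$ be real, supported in $[\delta,+\infty)$, and such that $\|G\|_\gamma=\int e^{-\gamma\tau}|G(\tau)|\dd\tau$ is finite. There is a real $g\in C^\infty(\mathbb R)$, supported in $[0,\delta]$, such that $\hat g=\hat G$ on $\Lambda$ and $\|g\|_{C^m}\leq C_m\|G\|_\gamma$ for every $m$. The constants $C_m$ do not depend on $G$.
\end{Lemma}
\Proof On $\mathcal C$ and to its right, $|\hat G(\zeta)|\leq C\|G\|_\gamma e^{-\delta|\zeta|/\sqrt2}$. Take $\eps=\delta/4$ in Lemma~\ref{lem:psi}, and for $\tau\geq0$ put
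\[
g(\tau)=-\frac1{2\pi i}\int_{\mathcal C}\frac{\hat G(\zeta)}{\hat\psi(\zeta)}\,\psi_\zeta(\tau)\dd\zeta.
\]
The quotient decays exponentially, which gives smoothness and the estimates. By \eqref{eq:psiz} and Cauchy's theorem,
\[
g^{(j)}(0)=-\frac1{2\pi i}\int_{\mathcal C}\zeta^j\hat G(\zeta)\dd\zeta=0,\qquad
\hat g(\lambda)=\frac1{2\pi i}\int_{\mathcal C}\frac{\hat G(\zeta)}{\zeta-\lambda}\dd\zeta=\hat G(\lambda)
\]
for $j\geq0$ and $\lambda\in\Lambda$. We extend $g$ by zero and take its real part.\qed

\section{The proof of Theorem~\ref{thm:time}}

By \eqref{eq:V}, $\lambda\mapsto z_\lambda(T)$ extends to an entire function which equals $1$ at $\lambda=0$. The function $z_\lambda(T)/(1+\lambda)$ is bounded for $\operatorname{Re}\lambda>0$. The Blaschke condition on its zeros gives (a).

We prove (b) and (c) in three steps. The index $0$ marks the functions associated with $M_0$.

\subparagraph{Step 1: the required change of $V$.}
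Let $G=1-V_0$ on $[0,T]$ and $G=1$ on $(T,+\infty)$. Fix a smooth function $0\leq\chi\leq1$, equal to $1$ on $[0,\eta/2]$ and to $0$ on $[\eta,+\infty)$. Apply Lemma~\ref{lem:moment} to $(1-\chi)G$, with $\delta=\eta/2$, and call the result $g_1$.

The function $g=\chi G+g_1$ is smooth on $[0,+\infty)$. It vanishes at $0$ and on $[\eta,+\infty)$, and $\hat g=\hat G$ on $\Lambda$. If a kernel has $V=V_0+g$, then \eqref{eq:V} gives
\[
z_\lambda(T)=\lambda\big(\hat G(\lambda)-\hat g(\lambda)\big)=0,\qquad\lambda\in\Lambda.
\]

\subparagraph{Step 2: a kernel which produces this change.}
On $[0,T]$ we look for $R=R_0+\rho$, where $\rho$ is smooth and vanishes on $[0,T-\eta]$. Then $a$ is unchanged. Since $2(T-\eta)>T$, a convolution with two factors $\rho$ or $\rho'$ vanishes on $[0,T]$. Hence, on this interval,
\[
1\star L^{\star k}=1\star L_0^{\star k}+kL_0^{\star(k-1)}\star\rho.
\]
Put $r(\tau)=\rho(T-\tau)$. By \eqref{eq:V}, the condition $V=V_0+g$ becomes the \emph{linear} equation
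\begin{equation}\label{eq:volterra}
r(\tau)+\int_\tau^TK_0(\sigma-\tau,\tau)r(\sigma)\dd\sigma=e^{-a\tau}\frac{g(\tau)}\tau,\qquad0\leq\tau\leq T.
\end{equation}
This is a Volterra equation of the second kind. Its kernel is smooth, and so is its right side, because $g(0)=0$. It has a unique solution, which is smooth and vanishes on $[\eta,T]$.

The kernel whose resolvent on $[0,T]$ is $R_0+\rho$ is
\begin{equation}\label{eq:M}
M=M_0+\rho+2M_0\star\rho+M_0\star M_0\star\rho,
\end{equation}
again because $\rho\star\rho=0$ there. We extend $M-M_0$ beyond $T$ by Seeley's operator \cite{Seeley}, which preserves smoothness and is bounded in every $C^m$. Then we cut it off before $T+\eta$. This proves (b).

\subparagraph{Step 3: monotonic kernels.}
Let $b=\kappa+\beta$, and choose $\gamma$ with $b<\gamma<\min\{b+\kappa,\min\Lambda\}$. We have $R_0=\kappa e^{-bt}$, $a=\kappa$ and
\[
K_0(t,\tau)=-\kappa b\tau e^{-bt}\mathcal J(\kappa b\tau t),\qquad
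\mathcal J(x)=\sum_{j\geq0}\frac{(-x)^j}{j!\,(j+1)!}=\frac{J_1(2\sqrt x)}{\sqrt x},
\]
where $J_1$ is the Bessel function. The function $\mathcal J$ and each of its derivatives are bounded on $[0,+\infty)$.

Since $\int_0^\infty L_0=-\kappa$, we have $1+\int_0^\infty K_0(t,\tau)\dd t=e^{-\kappa\tau}$. So, for $0\leq\tau\leq T$,
\[
G(\tau)=e^{\kappa\tau}\int_{T-\tau}^\infty K_0(t,\tau)\dd t,\qquad
|G(\tau)|\leq C\tau e^{\kappa\tau-b(T-\tau)}.
\]
With constants independent of $T>2$, it follows that
\[
\|\chi G\|_{C^m}\leq C_mT^me^{-bT},\qquad\|(1-\chi)G\|_\gamma\leq CT^2e^{-(\gamma-\kappa)T}.
\]
Both $b$ and $\gamma-\kappa$ exceed $\beta$. Hence $\|g\|_{C^{k+1}}=o(e^{-\beta T})$ as $T\to+\infty$.

Equation \eqref{eq:volterra} reduces to an equation on $[0,1]$ whose kernel does not depend on $T$. The convolutions in \eqref{eq:M} involve $M_0$ only on $[0,1]$. Therefore $\|M-M_0\|_{C^k}=o(e^{-\beta T})$. On $[T-1,T+1]$ we have $(-1)^jM_0^{(j)}\geq\kappa\beta^je^{-\beta(T+1)}$, and elsewhere $M=M_0$. This proves (c).\qed

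\begin{Remark}{\rm
The last remark in the preprint version of \cite{HP14} suggests that a zero of $R$ of finite order can replace the condition $R(T)\neq0$. This fails in general, even for a simple zero.

Consider the rod, with $\Lambda=\Sigma$. Choose $M_0$ so that $R_0=0$ on $[0,\eta]$ and $R_0'>0$ afterwards. Then $a=0$, and \eqref{eq:V} gives
\[
V(\tau)=1+\tau R(T-\tau)+\tfrac12\tau^2(R\star R')(T)+O(\tau^3).
\]
Near $0$ we have $V=1+g_1$, and $g_1$ vanishes at $0$ to infinite order. Hence $R(T)=0$ and
\[
2R'(T)=(R\star R')(T)=(R_0\star R_0')(T)>0,
\]
while $S(T)=0$.}
\end{Remark}

\begin{Remark}{\rm
For infinite $\Lambda$, no kernel has the property in (c) for all $k$ at once. Indeed, let $M\in C^1([0,+\infty))$ be completely monotonic. Then $M$ and $M'$ are bounded and holomorphic for $\operatorname{Re}t>0$. Taking convolutions along segments, we see that $R$, $L$ and $K$ are holomorphic there, and bounded on bounded sets. So $V$ is analytic on $[0,T)$.

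If $V\equiv1$, then $z_\lambda(T)=e^{-\lambda T}$. Otherwise $1-V\sim c\tau^m$ at $0$ with $c\neq0$, and $z_\lambda(T)\sim c\,m!\,\lambda^{-m}$ as $\lambda\to+\infty$. In both cases only finitely many modes vanish at $T$. This parallels the analytic case in \cite{WZZ}.}
\end{Remark}

\section{The proof of Theorem~\ref{thm:sets}}

\subsection{Construction of the kernel}

For the rod we take $\Lambda=\Sigma$. Then $\Pi(\zeta)=\sin(\pi\sqrt\zeta)/(\pi\sqrt\zeta)$ and $|\Pi'(\lambda)|=1/(2\lambda)$ on $\Lambda$. For a general region we take an infinite set $\Lambda\subset\Sigma$ in which each element is at least twice the preceding one. Then $|\Pi'(\lambda)|\geq\lambda^{-1}\prod_{j\geq1}(1-2^{-j})$. In both cases the function of Lemma~\ref{lem:psi} satisfies
\begin{equation}\label{eq:der}
|(\hat\psi)'(\lambda)|\geq c\lambda^{-1}e^{-\eps\lambda},\qquad\lambda\in\Lambda.
\end{equation}

Let $h$ be as in \eqref{eq:AP}, and fix an integer $k_0$ with $k_0h>\max Z$. Choose $\eps$ so small that $[kh,k(h+2\eps)]$ does not meet $Z$ for $1\leq k\leq k_0$. We define $M=M_1+\dots+M_{k_0}$, where
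\[
M_j(t)=\mu_j(jh+2\eps-t),\qquad
\mu_j=\sum_{\lambda\in\Lambda}\frac{e^{-\lambda(jh+2\eps)}}{\lambda\,(\hat\psi)'(\lambda)^2}\;\psi\star\psi_\lambda.
\]
By \eqref{eq:der} the coefficients are $O(\lambda e^{-\lambda h})$, so the series converges with all its derivatives. Thus $M_j$ is smooth, real and supported in $[jh,jh+2\eps]$.

By \eqref{eq:psiz}, the transform of $\psi\star\psi_\lambda$ is $-\hat\psi(s)^2/(s-\lambda)$. It vanishes on $\Lambda$. Its derivative is $-(\hat\psi)'(\lambda)^2$ at $\lambda$ and zero at the other points of $\Lambda$. Since $\int e^{st}M_j(t)\dd t=e^{s(jh+2\eps)}\hat\mu_j(s)$, we get
\begin{equation}\label{eq:double}
\int e^{\lambda t}M_j(t)\dd t=0,\qquad\lambda\int te^{\lambda t}M_j(t)\dd t=-1,\qquad\lambda\in\Lambda.
\end{equation}

Fix $\lambda\in\Lambda$, and put $e_\lambda(t)=e^{-\lambda t}$ and $q_j=-\lambda e_\lambda\star M_j$. The first equality in \eqref{eq:double} shows that $q_j$ is supported in $[jh,jh+2\eps]$. The second, after an integration by parts, gives $\int e^{\lambda t}q_j(t)\dd t=-1$. Equation \eqref{eq:mode} reads $z_\lambda=e_\lambda+\sum_jq_j\star z_\lambda$, so that
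\[
z_\lambda=e_\lambda+\sum_{m\geq1}\ \sum_{j_1,\dots,j_m}q_{j_1}\star\dots\star q_{j_m}\star e_\lambda.
\]

Let $t\in Z$. There is $k\in\{1,\dots,k_0\}$ with $k(h+2\eps)<t<(k+1)h$. Put $J=j_1+\dots+j_m$. The function $q_{j_1}\star\dots\star q_{j_m}$ is supported in $[Jh,J(h+2\eps)]$. So, at time $t$, the corresponding term is $0$ if $J>k$ and $(-1)^me^{-\lambda t}$ if $J\leq k$. Counting the $m$-tuples with sum $J$, we find
\[
e^{\lambda t}z_\lambda(t)=1+\sum_{J=1}^k\sum_{m=1}^J\binom{J-1}{m-1}(-1)^m=0,
\]
because the inner sum is $-1$ for $J=1$ and $0$ for $J>1$. This proves (a).

\subsection{Necessity of the arithmetic condition}

From now on $[\alpha,\omega]$ is the first component of $Z$, and $n$ is a fixed integer such that
\[
(n-1)\omega>n\alpha.
\]
If $z_\lambda$ vanishes on $Z$, then so does $X_\lambda$, since the components of $Z$ have positive length.

\begin{Lemma}\label{lem:rank}
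Let $u_0$ be continuous, and suppose that $u_j=L^{\star j}\star u_0$ vanishes on $[\alpha,\omega]$ for $0\leq j<N\leq+\infty$. Put $F_j(s)=\int_0^\alpha e^{-st}u_j(t)\dd t$. Then every $n\times n$ minor of the array $(F_{i+j})$ whose entries have indices less than $N$ is identically zero.
\end{Lemma}
\Proof The function $F_j$ is the transform of $u_j-r_j$, where $r_j=u_j\mathbf 1_{[\omega,+\infty)}$. The minor is the transform of the corresponding determinant of the functions $u_{i+j}-r_{i+j}$, with convolution as the product. This determinant is supported in $[0,n\alpha]$.

Now expand it by multilinearity in the columns. All the $2\times2$ minors of $(u_{i+j})$ are zero, so a nonzero term has at least $n-1$ columns taken from $(r_{i+j})$. Hence the determinant is also supported in $[(n-1)\omega,+\infty)$, and so it is zero.\qed

Suppose that infinitely many modes vanish on $Z$. We first show that
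\begin{equation}\label{eq:powers}
L^{\star k}=0\quad\text{on }Z,\qquad k\geq1.
\end{equation}
For these modes put $Y_{k,\lambda}=L^{\star k}\star X_\lambda$. By \eqref{eq:Xode}, $Y_{1,\lambda}=0$ on $Z$. By \eqref{eq:X}, $X_\lambda=e^{-(\lambda-a)t}+O(\lambda^{-2})$ on bounded intervals. Thus, for $k\geq1$ and $t>0$,
\[
L^{\star k}(t)=\lim_{\lambda\to+\infty}\lambda Y_{k,\lambda}(t),\qquad
Y_{k+1,\lambda}=Y_{k,\lambda}'+(\lambda-a)Y_{k,\lambda}-L^{\star k}.
\]
Induction on $k$ gives \eqref{eq:powers}.

We apply Lemma~\ref{lem:rank} with $u_0=L$ and $N=+\infty$. For fixed $s$, the Hankel matrix $(F_{i+j}(s))$ has rank less than $n$. By Kronecker's theorem \cite[Ch.~XV]{Gant}, the function $\sum_jF_j(s)x^j$ is rational in $x$. It is also entire, since $|F_j(s)|\leq C^{j+1}/j!$. So it is a polynomial. If it is nonzero and has degree $m$, the leading minor of order $m+1$ is $\pm F_m(s)^{m+1}\neq0$, whence $m<n-1$.

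Therefore $F_{n-1}\equiv0$, that is, $L^{\star n}=0$ on $[0,\alpha]$. The function $L$ itself does not vanish identically on $[0,\alpha]$, since otherwise $X_\lambda(\alpha)=e^{-(\lambda-a)\alpha}\neq0$. By the Titchmarsh theorem, $h_0=\inf\supp L$ belongs to $[\alpha/n,\alpha)$, and $\inf\supp L^{\star k}=kh_0$.

By \eqref{eq:powers}, each $kh_0$ either lies outside $Z$ or is the right endpoint of a component. So every $h$ slightly larger than $h_0$ satisfies \eqref{eq:AP}. This proves (b).\qed

\section{The proof of Theorem~\ref{thm:bound}}

Only the values of $R$ on a bounded interval matter, so we may assume that $R$ has compact support. Then $X_\lambda$ has at most exponential growth, and \eqref{eq:Xode} gives
\begin{equation}\label{eq:p}
\hat X_\lambda=\frac1{p+\lambda},\qquad p(s)=s-a-\hat L(s).
\end{equation}

\subsection{Two modes}

From \eqref{eq:p} we get $X_\lambda-X_\mu=(\mu-\lambda)X_\lambda\star X_\mu$. Suppose that $\lambda\neq\mu$ and that both modes vanish on $[T,2T]$.

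Replace $X_\lambda$ and $X_\mu$ by zero for $t>T$. The identity remains true on $[0,2T]$, and both of its sides vanish for $t>2T$. The supports of the truncated functions end at points $t_\lambda,t_\mu>0$, because $X_\lambda(0)=X_\mu(0)=1$. The left side vanishes beyond $\max\{t_\lambda,t_\mu\}$, while the support of the right side ends at $t_\lambda+t_\mu$. This contradiction proves (a).

\subsection{Supports and growth}

With finitely many modes we cannot let $\lambda\to+\infty$, so \eqref{eq:powers} is not available. In place of $\hat L$ we shall use a polynomial in $\hat L$ whose coefficients are meromorphic functions of slow growth.

Let $\KK$ be the field of the quotients $\hat u_1/\hat u_2$, where $u_1$ and $u_2\neq0$ are distributions with compact support in $[0,+\infty)$. It is closed under differentiation. Put
\[
v(\hat u_1/\hat u_2)=\inf\supp u_1-\inf\supp u_2,\qquad v(0)=+\infty.
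\]
By the Titchmarsh theorem $v$ is well defined, and
\[
v(FG)=v(F)+v(G),\qquad v(F+G)\geq\min\{v(F),v(G)\},\qquad v(F')\geq v(F).
\]
The last inequality holds because multiplication by $t$ does not enlarge supports. The same theorem gives $v(\hat u)=\inf\supp u$ for every function $u$ of exponential growth with $\hat u\in\KK$.

Let $\mathcal T(r,F)$ be the Nevanlinna characteristic of $F$: the mean of $\log^+|F|$ on $|s|=r$, plus the integrated counting function of the poles. Put
\[
H(F)=\pi\limsup_{r\to+\infty}\mathcal T(r,F)/r.
\]
The elements of $\KK$ have finite order, and the following properties are standard \cite[Ch.~1--3]{Hayman}:
\begin{gather*}
H(F+G)\leq H(F)+H(G),\qquad H(FG)\leq H(F)+H(G),\\
H(1/F)=H(F),\qquad H(F^m)=mH(F),\qquad H(F')\leq2H(F).
\end{gather*}
Rational functions have $H=0$. We write $s_-=\max\{0,-\operatorname{Re}s\}$. The mean of $s_-$ on $|s|=r$ is $r/\pi$.

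\begin{Lemma}\label{lem:H}
\begin{enumerate}
\item[(i)] If $u_j$ are finitely many integrable functions supported in $[0,\ell]$ and $c_j\in\KK$, then $H(\sum c_j\hat u_j)\leq\ell+\sum H(c_j)$.
\item[(ii)] If $0\neq F\in\KK$, then $|v(F)|\leq H(F)$.
\item[(iii)] If $u\neq0$ has compact support in $[0,+\infty)$, then $\sup\supp u\leq H(\hat u)$.
\end{enumerate}
\end{Lemma}
\Proof Statement (i) holds because the $\hat u_j$ are entire and $\max_j|\hat u_j(s)|\leq Ce^{\ell s_-}$.

For the other two we use the following fact \cite[Section~16.3]{Hor}. If $u\neq0$ has compact support then, as $r\to+\infty$,
\[
r^{-1}\log|\hat u(r\zeta)|\longrightarrow\max_{t\in\supp u}(-t\operatorname{Re}\zeta)\qquad\text{in }L^1_{\rm loc}(\mathbb C).
\]
In the right half-plane this gives $-r^{-1}\log|F(r\zeta)|\to v(F)\operatorname{Re}\zeta$. Integrating over the right half of the annulus $1<|\zeta|<2$, we obtain $H(1/F)\geq v(F)$ and $H(F)\geq-v(F)$, which is (ii). Integration over the left half gives (iii).\qed

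\subsection{The bound on the number of modes}

Suppose that the modes of $N$ distinct numbers $\lambda_1,\dots,\lambda_N$ vanish on $Z$. In this subsection, the constants in $O(1/N)$ and the meaning of ``$N$ large'' \emph{depend only on $Z$}. We assume that $N$ is large.

We call $c\in\KK$ \emph{small} if $H(c)=O(1/N)$. By Lemma~\ref{lem:H}, a small element has $v(c)\geq-O(1/N)$. Field operations and differentiations produce small elements from small elements, provided that their number is bounded in terms of $Z$.

\subparagraph{Step 1: a recurrence with small coefficients.}
Let $W=X_{\lambda_1}\star\dots\star X_{\lambda_N}$, so that $v(\hat W)=0$. Let $u_j=L^{\star j}\star W$. For $0\leq j<N$, partial fractions with respect to $p$ give
\[
\hat u_j=\frac{(s-a-p)^j}{\prod_i(p+\lambda_i)}
=\sum_i\frac{(s-a+\lambda_i)^j}{\prod_{l\neq i}(\lambda_l-\lambda_i)}\,\hat X_{\lambda_i}.
\]
So $u_j$ is a linear combination of the $X_{\lambda_i}$ and of their distributional derivatives. Hence $u_j=0$ on $Z$ for $0\leq j<N$.

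Let $F_j$ be as in Lemma~\ref{lem:rank}, and note that $F_0\neq0$. By that lemma, the $n$ rows $(F_{i+j})_{0\leq j\leq N-n}$, $0\leq i<n$, are linearly dependent over $\KK$. So $F_0,\dots,F_{N-n}$ are the first terms of an infinite linear recurrent sequence of order less than $n$. Let $D\in\KK[x]$ be the monic minimal polynomial of this sequence. Its degree $k$ satisfies $1\leq k<n$.

For $m\leq N-3n$, let $\mathbf F_m=(F_{m+i+j})_{0\leq i,j<k}$. We have $\Theta=\det\mathbf F_0\neq0$, because a relation between the columns would propagate by the recurrence and contradict minimality. If $\mathbf C$ is the companion matrix of $D$, then $\mathbf F_m=\mathbf F_0\mathbf C^m$, that is,
\[
\Theta\,\mathbf C^m=(\operatorname{adj}\mathbf F_0)\,\mathbf F_m.
\]
Take $m=N-3n$. For $s$ outside a discrete set, let $\varrho(s)$ be the maximum of $1$ and of the moduli of the roots of $D$ at $s$. Estimating the spectral radius by the norm, we get
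\[
|\Theta(s)|\varrho(s)^m\leq Ce^{k\alpha s_-}.
\]
The constant $C$ may depend on the kernel and on the $\lambda_i$, but it does not affect $H$.

Let $c$ be a coefficient of a monic divisor of $D$ in $\KK[x]$. Then $|c|\leq2^k\varrho^k$, so $|\Theta^kc^m|\leq C'e^{k^2\alpha s_-}$. Thus $\Theta^kc^m$ is entire and $H(\Theta^kc^m)\leq k^2\alpha$. Since also $H(\Theta^k)\leq k^2\alpha$, we obtain
\[
H(c)\leq\frac{2n^2\alpha}{N-3n}.
\]
So \emph{every monic divisor of $D$ has small coefficients}.

\subparagraph{Step 2: the number $h$ and its multiples.}
Write $D=\sum d_jx^j$. We have $\sum d_jF_j=0$ and $v(\hat L^j\hat W-F_j)\geq\omega$. Hence $v(D(\hat L))\geq\omega-O(1/N)$. Since $D$ has fewer than $n$ irreducible factors, one of them, a monic polynomial $P$, satisfies
\[
h:=v(P(\hat L))\in[\alpha/n,+\infty].
\]
We claim that there is $C_Z$, depending only on $Z$, such that for every component $[\alpha',\omega']$ of $Z$ and every $j\geq1$,
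\begin{equation}\label{eq:avoid}
jh\notin\big(\alpha'+C_Z/N,\ \omega'-C_Z/N\big).
\end{equation}
It suffices to consider $j\leq n\max Z/\alpha$. Then $P^j=\sum c_lx^l$ has small coefficients and degree bounded in terms of $Z$, hence less than $N$. Put
\[
Y=\sum_lc_l\int_0^{\alpha'}e^{-st}u_l(t)\dd t.
\]
By Lemma~\ref{lem:H}(i), and since the $u_l$ vanish on $[\alpha',\omega']$, we have for a suitable $C_Z$
\[
H(Y)\leq\alpha'+C_Z/N,\qquad v\big(Y-P(\hat L)^j\hat W\big)\geq\omega'-C_Z/N.
\]
If $jh<\omega'-C_Z/N$, the second inequality gives $v(Y)=jh$. Then $Y\neq0$, and Lemma~\ref{lem:H}(ii) gives $jh\leq\alpha'+C_Z/N$. This proves \eqref{eq:avoid}.

\subparagraph{Step 3: the inequality $h\leq\alpha+C_Z/N$.}
Suppose that this inequality fails. Then $h\geq\omega-C_Z/N$ by \eqref{eq:avoid}. We shall contradict part (a).

We write $F\equiv G$ if $v(F-G)\geq\omega-O(1/N)$. This relation is preserved by differentiation, and by multiplication by elements with $v\geq-O(1/N)$. Let $\lambda\in\{\lambda_1,\lambda_2\}$, and put
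\[
\Phi(s)=\int_0^\alpha e^{-st}X_\lambda(t)\dd t,\qquad\sigma=s-a+\lambda.
\]
Then $\Phi\equiv\hat X_\lambda$, $v(\Phi)=0$ and $\hat L=\sigma-1/\hat X_\lambda$. We have $P(\sigma)\neq0$, since otherwise $P=x-\sigma$ and $h=0$. With $q=\deg P$, the polynomial
\[
B(y)=y^qP(\sigma-1/y)/P(\sigma)
\]
is monic of degree $q$. Its coefficients are small, and its roots are simple and nonzero. Moreover $B(\Phi)\equiv B(\hat X_\lambda)\equiv0$.

We now show that $\Phi$ satisfies exactly the linear differential equation of the roots of $B$. Euclid's algorithm gives $U\in\KK[y]$, of degree less than $q$ and with small coefficients, such that $B$ divides $U\partial_yB-1$. Define
\[
U_0=y,\qquad U_{j+1}=\partial_sU_j-U\,(\partial_sB)\,\partial_yU_j\quad(0\leq j<q),
\]
where $\partial_s$ acts on the coefficients. These polynomials have bounded degrees and small coefficients. Every local holomorphic root $\theta(s)$ of $B$ satisfies $\theta^{(j)}=U_j(\theta)$.

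Differentiating $B(\Phi)\equiv0$ and multiplying by $U(\Phi)$, we get $\Phi'\equiv U_1(\Phi)$. By induction,
\[
\Phi^{(j)}\equiv U_j(\Phi),\qquad0\leq j\leq q.
\]
Let $l$ be the first index such that $U_0,\dots,U_l$ are linearly dependent over $\KK$ modulo $B$. Then $1\leq l\leq q$, and $B$ divides $U_l+\sum_{j<l}c_jU_j$ for unique $c_j\in\KK$. The $c_j$ are small by Cramer's rule, and so are the coefficients of the quotient. Consequently
\[
Y:=\Phi^{(l)}+\sum_{j<l}c_j\Phi^{(j)}\equiv0.
\]
Each $\Phi^{(j)}$ is the transform of a function supported in $[0,\alpha]$, so $H(Y)\leq\alpha+O(1/N)$. Since $\alpha<\omega$ and $N$ is large, Lemma~\ref{lem:H}(ii) forces $Y=0$.

On a small disc about a generic point, the roots $\theta_1,\dots,\theta_q$ of $B$ are holomorphic and distinct, and they solve the same equation of order $l$ as $\Phi$. The $l\times q$ matrix $(\theta_i^{(j)})$, $0\leq j<l$, is the product of the coefficient matrix of $U_0,\dots,U_{l-1}$ modulo $B$ and of an invertible Vandermonde matrix. So it has rank $l$, and the $\theta_i$ span the space of solutions. Hence $\Phi$ is a linear combination of the $\theta_i$ with constant coefficients.

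Let $b_j$ be the coefficients of $B$. By analytic continuation, outside a discrete set we have
\[
|\Phi(s)|\leq C\max_i|\theta_i(s)|\leq C\Big(1+\sum_j|b_j(s)|\Big).
\]
Since $\Phi$ is entire, $H(\Phi)\leq\sum H(b_j)=O(1/N)$. By Lemma~\ref{lem:H}(iii), $X_\lambda$ vanishes on $[\alpha/2,\alpha]$ for large $N$. So does $z_\lambda$, because $z_\lambda(\alpha)=0$. This holds for both $\lambda_1$ and $\lambda_2$, which contradicts part (a).

\subparagraph{Step 4: conclusion.}
Suppose that $N$ can be arbitrarily large, with kernels and regions which may depend on $N$. Steps 2 and 3 give numbers $h_N\in[\alpha/n,\alpha+C_Z/N]$ which satisfy \eqref{eq:avoid}. A limit point of these numbers belongs to $(0,\min Z]$ and has no multiple in the interior of $Z$. This contradicts the assumption in (b).\qed

\begin{Remark}{\rm
Two questions are left open. If \eqref{eq:AP} fails but the assumption of Theorem~\ref{thm:bound}(b) does not hold, the number of modes which vanish on $Z$ is finite for each kernel. We do not know whether it is always bounded independently of the kernel. We also do not know whether Theorem~\ref{thm:time}(c) has an analogue for small $T$, with a different choice of $M_0$.}
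\end{Remark}

\end{document}
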